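\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Stability of Distributional Shapley Values via the Power Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional Shapley value of Ghorbani, Kim, and Zou prices a data point relative to the population that supplies the rest of the training set. Their main theorem says that, for a stable learning problem, this price is a Lipschitz function of the population in Wasserstein distance. The known proof couples two random data sets and passes from one to the other through a chain of hybrid data sets.

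We give a shorter proof that needs neither construction. The value is a polynomial in the data distribution, and the theorem follows by differentiating this polynomial along a line segment. The argument drops a monotonicity assumption and yields the best possible constant.
\end{abstract}

\section{Introduction}

A seller of training data rarely knows which data the buyer already holds. Data Shapley values \cite{GZ19,JDW19} depend on exactly this information, since they divide credit among the members of one particular data set. Ghorbani, Kim, and Zou \cite{GKZ20} proposed averaging over that data set. The resulting \emph{distributional Shapley value} $\nu(z;U,\D,m)$ depends on the point $z$, a performance measure $U$, a population $\D$, and a sample size $m$.

The seller will not know the buyer's population exactly either, so the proposal is useful only if nearby populations give nearby prices. This is the content of \cite[Theorem~2.8]{GKZ20}, which we take as that paper's main theorem. Suppose that replacing $x$ by $y$ in a data set of size $k$ changes $U$ by at most $\beta(k)\,d(x,y)$, where $\beta$ is non-increasing. Then any two distributions $P,Q$ satisfy
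\begin{equation}\label{eq:gkz}
\bigl|\nu(z;U,P,m)-\nu(z;U,Q,m)\bigr|\le \frac2m\sum_{k=1}^{m-1}k\beta(k)\cdot W_1(P,Q).
\end{equation}

The original proof is elementary, but it has several stages. For each sample size, it lifts a coupling of $P$ and $Q$ to a coupling of two data sets. It joins these by a sequence of hybrid data sets and telescopes the marginal contribution of $z$ along the sequence. It then transfers stability from $U$ to the marginal contribution, bounds each step, sums over steps and sizes, and optimizes the coupling.

\subsection*{Our contributions}

\paragraph{Conceptual.} In Section~\ref{sec:value}, we prove \eqref{eq:gkz} by working with the distribution itself. An expectation over $k$ independent samples from $\D$ behaves like the monomial $\D^k$, whose derivative in the direction $Q-P$ is $k(Q-P)\D^{k-1}$. The difference $Q-P$ occupies a single coordinate, and a change in a single coordinate is what the hypothesis controls. Thus the proof has no coupled data sets, no hybrids, and no telescoping sum. It uses the binomial theorem and the mean value theorem in their place. It also replaces $2\beta(k)$ by $\beta(k)+\beta(k+1)$, needs no monotonicity, and gives a constant that cannot be lowered.

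\paragraph{Algorithmic.} Section~\ref{sec:alg} is a supplement that the main proof does not use. It obtains the two sampling guarantees in the body of \cite{GKZ20} from one application of Hoeffding's inequality, without the original step of counting how often each sample size is drawn.

\subsection*{Related works}

The value originates with Shapley \cite{Sha53}. The closest work is \cite{GKZ20}, from which we take all of our definitions and which contains the only earlier proof of \eqref{eq:gkz} that we know. Kwon, Rivas, and Zou \cite{KRZ21} quote the theorem and compute the value in specific models. Jiang et al.\ \cite{JRL23} adapt the bound to a contribution score for federated learning. For a fixed data set, Jia et al.\ \cite{JDW19} had already used stability to compare the values of two points. More recently, Wu et al.\ \cite{WLL24} studied data Shapley through U-statistics, and Liu et al.\ \cite{LLZT26} expressed its large-sample limit through derivatives of a smooth utility along the path $\tau\D$.

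Our tools are classical. Viewing an expectation as a polynomial in the distribution, and differentiating it along mixtures, goes back to von Mises \cite{vM47}; see also \cite{Hoe48}. Deducing Wasserstein continuity from such a derivative is standard in mean field theory \cite[Chapter~5]{CD18}. In game theory, Owen \cite{Owe72} obtained the Shapley value by differentiating a multilinear extension. Our contribution is to observe that this viewpoint reduces \eqref{eq:gkz} to a single derivative, and to determine the sharp constant.

\section{Distributional Values as Polynomials}\label{sec:value}

\subsection*{Preliminaries}

Let $(\Z,d)$ be a metric space. A data set is a finite unordered list of points of $\Z$. Repeated points count as separate entries, and $S\cup\{z\}$ appends one entry to $S$. A \emph{potential} $U$ assigns a number in $[0,1]$ to each data set. We regard it as a symmetric measurable function on each $\Z^k$.

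The Wasserstein distance is $W_1(P,Q)=\inf\E[d(x,y)]$, where the infimum ranges over all couplings, that is, joint laws of $x\sim P$ and $y\sim Q$. We write $\delta_z$ for the point mass at $z$, and use the convention $0\cdot\infty=0$.

For finite signed measures $\mu_1,\dots,\mu_k$ on $\Z$, abbreviate
\[
U[\mu_1\cdots\mu_k]=\int U(x_1,\dots,x_k)\,d\mu_1(x_1)\cdots d\mu_k(x_k),
\]
where the empty product gives $U(\emptyset)$. For example, $U[\delta_z\D^k]=\E_{S\sim\D^k}[U(S\cup\{z\})]$. The bracket is linear in each factor. Since $U$ is bounded and symmetric, Fubini's theorem shows that the order of the factors is irrelevant. Hence products inside a bracket expand by the usual rules of commutative algebra.

\subsection{The value}

\begin{definition}[Distributional Shapley Value \cite{GKZ20}]
For a point $z$, a distribution $\D$, and an integer $m\ge1$,
\[
\nu(z;U,\D,m)=\E_{B\sim\D^{m-1}}\Biggl[\frac1m\sum_{k=0}^{m-1}\binom{m-1}{k}^{-1}\sum_{S\subseteq B,\ |S|=k}\bigl(U(S\cup\{z\})-U(S)\bigr)\Biggr].
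\]
\end{definition}

The quantity being averaged is the data Shapley value of $z$ in $B\cup\{z\}$. Each of the $\binom{m-1}{k}$ choices of $k$ entries of $B$ has law $\D^k$, so the binomial coefficients cancel:
\begin{equation}\label{eq:poly}
\nu(z;U,\D,m)=\frac1m\sum_{k=0}^{m-1}\bigl(U[\delta_z\D^k]-U[\D^k]\bigr).
\end{equation}
This identity and its one-line justification are those of \cite[Theorem~2.3]{GKZ20}. In bracket notation, it displays the value as a polynomial in $\D$.

\subsection{Stability}

\begin{definition}[Lipschitz Stability \cite{GKZ20}]
Given $\beta:\N\to[0,1]$, a potential $U$ is \emph{$\beta$-Lipschitz stable} if
\[
|U(S\cup\{x\})-U(S\cup\{y\})|\le\beta(k)\,d(x,y)
\]
whenever $k\ge1$, $S\in\Z^{k-1}$, and $x,y\in\Z$.
\end{definition}

Unlike \cite{GKZ20}, we do not ask that $\beta$ be non-increasing. The hypothesis is used only in the following averaged form.

\begin{lemma}\label{lem:one}
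Let $U$ be $\beta$-Lipschitz stable, let $P,Q$ be distributions, and let $M$ be a product of $k-1$ distributions. Then
\[
\bigl|U[(Q-P)M]\bigr|\le\beta(k)\,W_1(P,Q).
\]
\end{lemma}
\begin{proof}
For a fixed $S\in\Z^{k-1}$ and any coupling of $x\sim P$ and $y\sim Q$,
\[
\Bigl|\int U(S\cup\{\cdot\})\,d(Q-P)\Bigr|
=\bigl|\E[U(S\cup\{y\})-U(S\cup\{x\})]\bigr|\le\beta(k)\,\E[d(x,y)].
\]
Take the infimum over couplings, and then average over $S\sim M$.
\end{proof}

\paragraph{Moving the point.} The point $z$ enters \eqref{eq:poly} through the single factor $\delta_z$. Applying the lemma to two point masses therefore recovers \cite[Theorem~2.7]{GKZ20}:
\[
\bigl|\nu(z;U,\D,m)-\nu(z';U,\D,m)\bigr|
=\frac1m\Bigl|\sum_{k=0}^{m-1}U[(\delta_z-\delta_{z'})\D^k]\Bigr|
\le\frac1m\sum_{k=1}^{m}\beta(k)\cdot d(z,z').
\]

\paragraph{Moving the distribution.} The distribution enters \eqref{eq:poly} through a $k$th power, so we differentiate before applying the lemma.

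\begin{theorem}\label{thm:main}
Let $U$ be $\beta$-Lipschitz stable. For all distributions $P,Q$ on $\Z$, all $z\in\Z$, and all $m\ge1$,
\[
\bigl|\nu(z;U,P,m)-\nu(z;U,Q,m)\bigr|
\le\frac1m\sum_{k=1}^{m-1}k\bigl(\beta(k)+\beta(k+1)\bigr)\cdot W_1(P,Q).
\]
In particular, \eqref{eq:gkz} holds whenever $\beta$ is non-increasing.
\end{theorem}
\begin{proof}
For $\tau\in[0,1]$, let $\D_\tau=(1-\tau)P+\tau Q$, which is a distribution. By \eqref{eq:poly}, the function $g(\tau)=\nu(z;U,\D_\tau,m)$ is a real polynomial. The coefficient of $h$ in $\D_{\tau+h}^k=(\D_\tau+h(Q-P))^k$, expanded inside a bracket, is $k(Q-P)\D_\tau^{k-1}$. Hence
\[
g'(\tau)=\frac1m\sum_{k=1}^{m-1}k\Bigl(U[(Q-P)\,\delta_z\D_\tau^{k-1}]-U[(Q-P)\,\D_\tau^{k-1}]\Bigr).
\]
By Lemma~\ref{lem:one}, the two brackets have absolute value at most $\beta(k+1)W_1(P,Q)$ and $\beta(k)W_1(P,Q)$, respectively. The claim follows because $|g(1)-g(0)|\le\max_{\tau\in[0,1]}|g'(\tau)|$.
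\end{proof}

\paragraph{Example: four points on a line.} No argument can give a smaller constant under the same hypothesis. The construction behind the next statement is in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
For every $m\ge1$ and $\beta:\N\to[0,1]$, equality holds in Theorem~\ref{thm:main} for some $\beta$-Lipschitz stable potential on a four-point subset of $\mathbb{R}$, some point $z$, and some $P\ne Q$.
\end{proposition}

\section{Estimating the Values}\label{sec:alg}

Identity \eqref{eq:poly} also underlies the estimator of \cite{GKZ20}. Fix positive weights $w_1,\dots,w_m$ with sum $1$ and a nonempty finite set $Z$ of points to be valued. One iteration draws a size $K$ with $\Pr[K=k]=w_k$, draws $S\sim\D^{K-1}$, and records
\[
X_z=\frac{U(S\cup\{z\})-U(S)}{m\,w_K}\qquad(z\in Z).
\]
Let $\hat\nu(z)$ be the mean of $X_z$ over $T$ independent iterations. As in the analysis of \cite{GKZ20}, we assume fresh samples from $\D$ and consider the estimates before any interpolation.

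Call $U$ \emph{$b$-deletion stable} if $|U(S\cup\{z\})-U(S)|\le b(k)$ whenever $|S|=k-1$. When the weights are proportional to $b$, the bound on $X_z$ does not depend on $K$, so there is no need to track which sizes were drawn.

\begin{theorem}\label{thm:est}
Let $U$ be $b$-deletion stable with $b>0$. Put $\bar b=\frac1m\sum_{k=1}^m b(k)$ and $w_k=b(k)/(m\bar b)$. Then each $\hat\nu(z)$ is unbiased. If $\varepsilon>0$, $0<\alpha<1$, and
\[
T\ge T_0:=\frac{2\bar b^{\,2}}{\varepsilon^2}\ln\frac{2|Z|}{\alpha},
\]
then with probability at least $1-\alpha$, every $z\in Z$ satisfies $|\hat\nu(z)-\nu(z;U,\D,m)|\le\varepsilon$.
\end{theorem}
\begin{proof}
By \eqref{eq:poly}, $\E[X_z]=\nu(z;U,\D,m)$, and by the choice of weights, $|X_z|\le\bar b$. Hoeffding's inequality \cite{Hoe63} states that a mean of $T$ independent variables in $[-\bar b,\bar b]$ misses its expectation by more than $\varepsilon$ with probability at most $2\exp(-T\varepsilon^2/(2\bar b^{\,2}))$. This is at most $\alpha/|Z|$, and a union bound finishes the proof.
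\end{proof}

Taking $b\equiv1$ gives the guarantee for uniform sampling \cite[Theorem~3.1]{GKZ20}. Taking $b(k)=c/k$ gives $w_k\propto1/k$ and $\bar b\le c(1+\ln m)/m$. In this case, suppose that drawing and evaluating a set of size $k$ costs $O(R(k))$ with $R$ non-decreasing, and that each point of $Z$ is retained for valuation with probability $p$. The expected cost is then
\[
O\!\left(p|Z|\cdot\frac{c^2(1+\ln m)^2\,\ln(2|Z|/\alpha)\,R(m)}{\varepsilon^2m^2}\right),
\]
which is the importance-sampling guarantee of \cite[Theorem~3.2]{GKZ20}. Rounding is harmless here. If $T_0\ge1$, then $\lceil T_0\rceil\le2T_0$. If $T_0<1$, then $\varepsilon>\bar b\ge|\nu|$, and the estimate $0$ is already accurate.

The appendix of \cite{GKZ20} also states an extension to arbitrary weights. We do not recover it, and Appendix~\ref{app:weights} shows that it requires some restriction on the weights.

\section{Discussion}

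Each part of the constant in Theorem~\ref{thm:main} can be read from \eqref{eq:poly}. The factor $k$ is the degree of a monomial, and $\beta(k+1)$ and $\beta(k)$ belong to the two terms of a marginal contribution. The power rule is the infinitesimal counterpart of the hybrid argument. Its advantage is that symmetry makes all $k$ terms identical, whereas the $k$ hybrid steps each have a different background distribution.

The metric appears only in Lemma~\ref{lem:one}. Suppose instead that every function $x\mapsto U(S\cup\{x\})$ with $|S|=k-1$ lies in $\beta(k)\mathcal F$ for some class $\mathcal F$ of bounded measurable functions. Averaging over $S$ then gives the lemma, and hence the theorem, with $\sup_{f\in\mathcal F}|\int f\,d(Q-P)|$ in place of $W_1(P,Q)$. The same proof thus covers distances, such as maximum mean discrepancy for a bounded kernel, that are not defined through couplings.

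\begin{thebibliography}{LLZT26}

\bibitem[CD18]{CD18} R.~Carmona and F.~Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications I}. Springer, 2018.

\bibitem[GKZ20]{GKZ20} A.~Ghorbani, M.~P.~Kim, and J.~Zou. A distributional framework for data valuation. In \emph{ICML}, 2020. arXiv:2002.12334.

\bibitem[GZ19]{GZ19} A.~Ghorbani and J.~Zou. Data Shapley: Equitable valuation of data for machine learning. In \emph{ICML}, 2019.

\bibitem[Hoe48]{Hoe48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[JDW+19]{JDW19} R.~Jia, D.~Dao, B.~Wang, et al. Towards efficient data valuation based on the Shapley value. In \emph{AISTATS}, 2019. arXiv:1902.10275.

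\bibitem[JRL+23]{JRL23} M.~Jiang, H.~R.~Roth, W.~Li, et al. Fair federated medical image segmentation via client contribution estimation. In \emph{CVPR}, 2023. arXiv:2303.16520.

\bibitem[KRZ21]{KRZ21} Y.~Kwon, M.~A.~Rivas, and J.~Zou. Efficient computation and analysis of distributional Shapley values. In \emph{AISTATS}, 2021. arXiv:2007.01357.

\bibitem[LLZT26]{LLZT26} Z.~Liu, K.~Lee, Y.~Zhang, and W.~Tang. Shapley density: A population approach to data valuation. arXiv:2612.09480, 2026.

\bibitem[Owe72]{Owe72} G.~Owen. Multilinear extensions of games. \emph{Management Science}, 18(5):64--79, 1972.

\bibitem[Sha53]{Sha53} L.~S.~Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem[vM47]{vM47} R.~von Mises. On the asymptotic distribution of differentiable statistical functions. \emph{Ann. Math. Statist.}, 18:309--348, 1947.

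\bibitem[WLL+24]{WLL24} M.~Wu, Z.~Liu, X.~Li, R.~Jia, and X.~Chang. Uncertainty quantification of data Shapley via statistical inference. arXiv:2407.19373, 2024.

\end{thebibliography}

\appendix

\section{Sharpness of the Constant}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $\eta=1/(2m)$, and let $\Z\subset\mathbb{R}$ consist of a left pair $\{0,\eta\}$ and a right pair $\{2,2+\eta\}$. Let $n(S)$ count the entries of $S$ equal to $\eta$ or $2+\eta$. Put $\sigma(S)=1$ if $S$ has an entry in the right pair, and $\sigma(S)=-1$ otherwise. Define
\[
U(S)=\tfrac12+\beta(|S|)\,\sigma(S)\,\eta\,n(S)\qquad(1\le|S|\le m),
\]
and $U(S)=\frac12$ for all other sizes. If $|S|=k\in\{1,\dots,m\}$, then $|U(S)-\frac12|\le\beta(k)/2$, so $U$ takes values in $[0,1]$.

Consider replacing one entry of such a set. A replacement within a pair preserves $\sigma$ and changes $n$ by one. It therefore changes $U$ by $\beta(k)\eta$, while the entry moves a distance $\eta$. A replacement across pairs changes $U$ by at most $\beta(k)$, while the entry moves a distance greater than $1$. Thus $U$ is $\beta$-Lipschitz stable.

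Take $z=2$, $P=\delta_0$, and $Q=\delta_\eta$, so that $W_1(P,Q)=\eta$. Under $P$, the count $n$ always vanishes, so $\nu(z;U,P,m)=0$. Under $Q$, adding $z$ to the empty set leaves $U$ unchanged. For $1\le k\le m-1$, adding $z$ to $k$ copies of $\eta$ raises $U$ from $\frac12-\beta(k)k\eta$ to $\frac12+\beta(k+1)k\eta$. By \eqref{eq:poly},
\[
\nu(z;U,Q,m)=\frac1m\sum_{k=1}^{m-1}k\bigl(\beta(k)+\beta(k+1)\bigr)\,\eta.\qedhere
\]
\end{proof}

\section{Arbitrary Sampling Weights}\label{app:weights}

The general theorem in \cite[Appendix~D]{GKZ20} asserts that, for any positive weights, the estimator of Section~\ref{sec:alg} reaches accuracy $\varepsilon$ with probability $1-\alpha$ at a cost corresponding to
\[
T=O\!\left(\frac{\log(|Z|/\alpha)}{\varepsilon^2m^2}\sum_{k=1}^m\frac{b(k)^2}{w_k}\right)
\]
iterations. This cannot hold with an implied constant independent of the weights.

Take $m=2$, $|Z|=1$, $\varepsilon=\frac12$, and $0<\alpha\le\frac14$. Put $a=\sqrt{2\alpha}$, and let $U(S)=a$ if $|S|\ge2$ and $U(S)=0$ otherwise. This potential is deletion stable with $b(1)=1$ and $b(k)=a$ for $k\ge2$, and every point has value $a/2$. With $w_2=2\alpha$ and $w_1=1-2\alpha$, we have $\sum_{k=1}^2 b(k)^2/w_k\le3$. The asserted bound is therefore $T=O(\log(1/\alpha))$.

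With probability $2\alpha>\alpha$, however, the first iteration draws $K=2$. All recorded values are nonnegative, so on this event $\hat\nu(z)\ge1/(2aT)$. An accurate estimate is at most $a/2+\varepsilon\le1$. The guarantee thus forces $T\ge1/(2a)=(8\alpha)^{-1/2}$, which contradicts the asserted bound as $\alpha\to0$.

\end{document}
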